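# Sharp thresholds for solving quasi-equilibrium problems under a restricted Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonmonotone quasi-equilibrium problems on a convex body $X\subset\mathbb R^n$, with $n\ge2$ fixed, a Lipschitz bifunction and a $\star$-nonexpansive constraint mapping. Van, Strodiot, Nguyen and Vuong assume that some fixed point $x^*$ of the constraint mapping satisfies the Minty inequality on all of $X$. We require this inequality only on the copy of $X$ shrunk towards $x^*$ with ratio $\rho$, and we count the oracle queries needed to reach a residual $\varepsilon$. We prove that $O(\log(1/\varepsilon))$ queries suffice on every $X$ if and only if $\rho>1-1/n$, and that $\varepsilon^{-o(1)}$ queries suffice on every $X$ if and only if $\rho>1-1/(\lfloor n/2\rfloor+1)$. For $\rho<1/2$, the Euclidean ball requires $\Omega(\varepsilon^{-(n-1)})$ queries. The lower bounds hold for randomized methods, already on quasi-variational inequalities whose dual problem is solvable.

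**Keywords:** Quasi-equilibrium problem; Minty condition; Oracle complexity; Radon partition; Moment curve

## 1 Introduction

This paper determines how far the dual solvability assumption used for nonmonotone quasi-equilibrium problems can be weakened before fast methods cease to exist.

For variational inequalities and equilibrium problems, projection methods converge without monotonicity when the dual, or Minty, problem has a solution [2, 3, 4]. Van, Strodiot, Nguyen and Vuong [1] extend this approach to a moving constraint set $K(x)\subseteq X$. Their dual problem asks for a point $x^*\in K(x^*)$ with $f(y,x^*)\le0$ for all $y\in K(x^*)$. Their convergence analysis uses a stronger hypothesis, Assumption (A5), in which this inequality holds for all $y\in X$. It is therefore natural to ask how large $K(x^*)$ must be for a solution of the dual problem to be as useful as (A5).

The two extreme cases are understood for Lipschitz variational inequalities in fixed dimension. Under the Minty condition on all of $X$, Anagnostides, Farina, Sandholm and Zhang [5] obtain an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ evaluations; see [6] for set-valued operators. With no such condition, the problem contains the computation of Brouwer fixed points, which takes $\Theta(\varepsilon^{-(n-1)})$ evaluations [7, 8, 9]. The computational complexity of general quasi-variational inequalities is studied in [10].

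We interpolate between these cases by imposing the Minty inequality on
$$K_\rho(x^*)=(1-\rho)x^*+\rho X,\qquad 0<\rho\le1 .$$
For $\rho=1$ this is (A5). For the constraint mapping $K=K_\rho$ it says exactly that the dual problem of [1] is solvable. On a simplex it corresponds to neutral stability with a uniform invasion barrier [11]. It differs from the local Minty condition of [12], because $K_\rho(x^*)$ need not be a neighbourhood of $x^*$ in $X$.

Put $m=\lfloor n/2\rfloor$. For Lipschitz bifunctions and $\star$-nonexpansive constraint mappings we prove the following bounds, with constants depending on $X$ and $\rho$.

| Ratio | Set $X$ | Number of queries |
|---|---|---|
| $\rho>1-\frac1n$ | any convex body | $O(\log(1/\varepsilon))$ |
| $\rho\le1-\frac1n$ | cube | $\Omega\big((\log(1/\varepsilon))^{\lfloor(1-\rho)n\rfloor+1}\big)$ |
| $\rho>\frac m{m+1}$ | any convex body | $\exp O\big(\sqrt{\log(1/\varepsilon)}\big)$ |
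| $\rho\le\frac m{m+1}$ | convex hull of the moment curve | $\Omega(\varepsilon^{-1/(2m)})$ |
| $\rho<\frac12$ | Euclidean ball | $\Omega(\varepsilon^{-(n-1)})$ |

The first four rows give two exact thresholds, including the critical values. We are not aware of earlier bounds of this kind for $\rho<1$.

Several ingredients come from earlier work. The extragradient step that produces a cut with a margin is adapted from [1, 5]. Centerpoints are used to search nonconvex candidate sets in [13, 14]. The localization in Proposition 3.4 is a convex version of Wolff's two-ends reduction [15]. Proposition 4.5 uses the classical bound on the mass that a measure with given moments can place at one point [16].

Sect. 2 fixes the model. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4.

## 2 Preliminaries and auxiliary lemmas

Let $n\ge2$ and let $X\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. We denote its diameter by $D$ and fix a closed ball $B(o,R)\subseteq X$. Lebesgue measure is written $|\cdot|$, and $P_E$ is the projection onto a closed convex set $E$. We fix $\rho\in(0,1]$ and put
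$$\eta=1-\rho,\qquad m=\lfloor n/2\rfloor,\qquad K_\rho(x)=\eta x+\rho X .$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $X$, $\rho$ and other fixed data, but never on the accuracy.

Problem $QE(f,K)$ asks for $x\in K(x)$ with $f(x,y)\ge0$ for all $y\in K(x)$. Its dual $MQE(f,K)$ asks for $x\in K(x)$ with $f(y,x)\le0$ for all $y\in K(x)$.

**Assumption (B)**

(B1) The bifunction $f:X\times X\to\mathbb R$ is $1$-Lipschitz in each argument. For each $x\in X$, the function $f(x,\cdot)$ is convex and $f(x,x)=0$.

(B2) The sets $K(x)\subseteq X$ are nonempty, closed and convex. The mapping $K$ is $\star$-nonexpansive, meaning that $x\mapsto P_{K(x)}x$ is nonexpansive on $X$.

(B3) There is $x^*\in K(x^*)$ with $f(y,x^*)\le0$ for all $y\in K_\rho(x^*)$.

We measure accuracy by the stopping criterion of [1]. Put
$$y(x)=\arg\min_{y\in K(x)}\{f(x,y)+\tfrac12\|y-x\|^2\},\qquad r(x)=\|x-y(x)\|.$$
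A point $x\in X$ is an *$\varepsilon$-solution* if $r(x)\le\varepsilon$. The optimality condition for $y(x)$ gives, as in [1, Proposition 3.2],
$$r(x)^2+f(x,y(x))\le f(x,w)+\langle x-y(x),x-w\rangle\qquad\text{for all }w\in K(x).\tag{1}$$

A method knows $X$, $\rho$ and $\varepsilon$. A *query* at $x\in X$ returns the function $f(x,\cdot)$ and the set $K(x)$. All other computation is free. Let $N(X,\rho,\varepsilon)$ be the least number of queries with which some randomized method returns an $\varepsilon$-solution, with probability at least $2/3$, on every problem satisfying (B).

For $x,p\in X$ and $0\le\theta<1$, we write $x\succeq_\theta p$ if $x\in\theta p+(1-\theta)X$. By separation,
$$x\succeq_\theta p\iff \ell(x)\ge\theta\ell(p)\ \text{ for every affine function $\ell$ that is nonnegative on }X.\tag{2}$$
Hence the relation is preserved when $\theta$ decreases, and $x\succeq_\theta p\succeq_{\theta'}q$ implies $x\succeq_{\theta\theta'}q$. Note that $y\in K_\rho(x)$ means $y\succeq_\eta x$.

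We use three known results.

**Lemma 2.1** (Rado [17]) *Every nonzero finite Borel measure with bounded support in $\mathbb R^n$ has a centerpoint, that is, a point such that each closed half-space containing it carries at least $1/(n+1)$ of the mass.*

A centerpoint necessarily lies in the closed convex hull of the support.

**Lemma 2.2** (Remez inequality, see [18]) *Let $q$ be a real polynomial of degree at most $d$, let $J$ be a compact interval, and let $E\subseteq J$ have positive measure. Then $\max_J|q|\le(4|J|/|E|)^d\sup_E|q|$.*

**Lemma 2.3** ([9], Theorem 2.2) *Consider the functions $\varphi:\{1,\dots,M\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ such that $v+\varphi(v)$ always lies in the grid, and $\|\varphi(v)-\varphi(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Each of them has a zero. For large $M$, any randomized method that finds a zero makes, in the worst case, an expected number of at least $cM^{n-1}$ evaluations.*

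## 3 A Cutting Algorithm

In this section (B) holds and $\theta\in(\eta,1)$ is fixed. A cut obtained at $y$ is reliable only if $y\in K_\rho(x^*)$, and this cannot be tested. We therefore discard only those candidates for $x^*$ for which the cut would be reliable.

Let $A\subseteq X$ have positive measure. We call $x\in X$ a *$(\theta,\beta)$-center* of $A$ if every closed half-space $H$ containing $x$ satisfies
$$|\{p\in A\cap H:\ x\succeq_\theta p\}|\ge\beta|A|.$$
Put $\delta=\varepsilon^2/(2+D)$ and $\alpha=\delta/(2D)$. We take $\varepsilon$ so small that
$$\alpha\le\tfrac12,\qquad(1-\alpha)(1-\alpha^2)\theta\ge\eta.\tag{3}$$

**Algorithm 1**

**Step 0** Choose $A_0\subseteq X$ and $\beta>0$. Set $k=0$.

**Step 1** Query a $(\theta,\beta)$-center $x^k$ of $A_k$ and put $w^k=P_{K(x^k)}x^k$. If $\|x^k-w^k\|>\delta$, set $g^k=(x^k-w^k)/\|x^k-w^k\|$ and go to Step 3.

**Step 2** If $f(x^k,y)\ge-\delta$ for all $y\in X$, return $x^k$. Otherwise choose $y^k\in X$ with $f(x^k,y^k)<-\delta$. Query $z^k=(1-\alpha)x^k+\alpha y^k$, and take a subgradient $g^k$ of $f(z^k,\cdot)$ at $z^k$ with $\|g^k\|\le1$.

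**Step 3** Put
$$A_{k+1}=A_k\setminus\{p:\ x^k\succeq_\theta p,\ \langle g^k,p-x^k\rangle>0\}.$$
Increase $k$ by one and repeat from Step 1.

**Remark 1** *The subgradient in Step 2 exists because a convex $1$-Lipschitz function on $X$ has a convex $1$-Lipschitz extension to $\mathbb R^n$.*

We first check the stopping rule and show that a set of positive volume is never discarded.

**Proposition 3.1** *A point returned by Algorithm 1 is an $\varepsilon$-solution.*

*Proof.* At termination, $f(x^k,w^k)\le\|x^k-w^k\|\le\delta$ and $f(x^k,y(x^k))\ge-\delta$. Thus (1) gives $r(x^k)^2\le(2+D)\delta=\varepsilon^2$. ∎

**Proposition 3.2** *Step 3 never removes a point of $P^*=(1-\alpha^2)x^*+\alpha^2X$. Moreover, $|A_{k+1}|\le(1-\beta)|A_k|$.*

*Proof.* Let $p\in P^*$ satisfy $x^k\succeq_\theta p$. Since $\|p-x^*\|\le\alpha^2D$ and $\|g^k\|\le1$, it suffices to prove
$$\langle g^k,x^*-x^k\rangle\le-\alpha^2D.\tag{4}$$

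Suppose that $g^k$ comes from Step 1. By (B2) we have $\|w^k-x^*\|\le\|x^k-x^*\|$. Squaring gives $\langle g^k,x^*-x^k\rangle\le-\frac12\|x^k-w^k\|\le-\alpha D$, which implies (4).

Suppose that $g^k$ comes from Step 2. Since $\|z^k-x^k\|\le\delta/2$,
$$\langle g^k,y^k-z^k\rangle\le f(z^k,y^k)<-\delta/2.\tag{5}$$
As $z^k-x^k=\frac{\alpha}{1-\alpha}(y^k-z^k)$, we obtain $\langle g^k,z^k-x^k\rangle\le-\alpha^2D$. Furthermore,
$$z^k\succeq_{1-\alpha}x^k\succeq_\theta p\succeq_{1-\alpha^2}x^*,$$
so $z^k\in K_\rho(x^*)$ by (3). Hence $\langle g^k,x^*-z^k\rangle\le f(z^k,x^*)\le0$, and (4) follows.

Inequality (5) does not involve $p$, so $g^k\ne0$ at every iteration. The volume bound now follows from the definition of a center. ∎

It remains to construct centers. We begin with small convex sets.

**Proposition 3.3** *Let $\theta<1/n$ and $\beta=(1-n\theta)^n/(n+1)$. Every convex body $A\subseteq X$ of diameter at most $R$ has a $(\theta,\beta)$-center $x$ such that $x\succeq_\theta p$ for all $p\in A$.*

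*Proof.* Let $\mathcal L$ be the set of affine functions $\ell$ that are nonnegative on $X$ and satisfy $\max_A\ell=1$. It is compact because $A$ has interior points. Let $\bar x$ maximize the concave function $\phi=\min_{\ell\in\mathcal L}\ell$ over $A$. We claim that $\phi(\bar x)\ge1/n$.

Suppose not, and call $\ell\in\mathcal L$ active if $\ell(\bar x)=\phi(\bar x)$. By optimality, some convex combination $g$ of gradients of active functions satisfies $\langle g,p-\bar x\rangle\le0$ for all $p\in A$.

An active $\ell$ varies by more than $1/2$ on $A$, so $R\|\nabla\ell\|>1/2$. Since $\ell\ge0$ on $B(o,R)$,
$$\ell(o)\ge R\|\nabla\ell\|>\tfrac12>\ell(\bar x).$$
Therefore $\langle g,o-\bar x\rangle>0$, and in particular $g\ne0$.

By Carathéodory's theorem for cones, a positive multiple of $g$ is the gradient of a convex combination $\bar\ell$ of at most $n$ active functions. Then $\max_A\bar\ell=\bar\ell(\bar x)=\phi(\bar x)<1/n$. But one of the weights is at least $1/n$, which forces $\max_A\bar\ell\ge1/n$. This contradiction proves the claim.

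By (2), the claim gives $\bar x\succeq_{1/n}p$ for all $p\in A$. Let $q$ be a centerpoint of Lebesgue measure on $A$ and put $x=n\theta\bar x+(1-n\theta)q$. Then $x\succeq_{n\theta}\bar x$, so $x\succeq_\theta p$ for all $p\in A$. Finally, $x$ is a centerpoint of the subset $n\theta\bar x+(1-n\theta)A$ of $A$, whose volume is $(1-n\theta)^n|A|$. ∎

For larger $\theta$ the sets $A_k$ need not be convex. The next proposition treats arbitrary sets. It rests on the fact that the smaller side of a Radon partition of $n+2$ points has at most $m+1$ points.

**Proposition 3.4** *Let $\theta<1/(m+1)$ and $L\ge4$. Every measurable $A\subseteq X$ with $|A|\ge e^{-L}|X|$ has a $(\theta,e^{-C\sqrt L})$-center, where $C$ depends only on $n$ and $\theta$.*

*Proof.* The statement is invariant under invertible affine maps.

(i) *Localization.* Normalize $|X|=1$ and put $\gamma=L^{-1/2}\le1/2$. Choose a convex body $E\subseteq X$ for which $|A\cap E|/|E|^\gamma$ is at least half of its supremum over all such bodies. Comparison with $X$ gives
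$$|E|^{1-\gamma}\ge|A\cap E|/|E|^\gamma\ge|A|/2.$$
Hence $|E|\ge(|A|/2)^2$ and
$$|A\cap E|\ge\tfrac12|A||E|^\gamma\ge\tfrac14e^{-2\sqrt L}|A|.\tag{6}$$
Let $\pi$ be the uniform probability measure on $A\cap E$. By the choice of $E$, every closed convex $E'\subseteq E$ satisfies $\pi(E')\le2(|E'|/|E|)^\gamma$.

By John's theorem we may change coordinates so that $B(0,1)\subseteq E\subseteq B(0,n)$. The points within distance $t$ of any hyperplane then have $\pi$-mass at most $2(C_1t)^\gamma$, where $C_1=C_1(n)\ge1$. We take
$$t=C_1^{-1}(4n+4)^{-\sqrt L},$$
so that this mass is at most $1/(2n+2)$.

(ii) *Points in general position.* Put
$$\sigma=\Big(\frac t{2n}\Big)^n,\qquad\kappa=\frac12\Big(\frac1{m+1}-\theta\Big),\qquad u=\frac{\kappa\sigma^2}2 .$$
Cover $E$ by at most $C_2u^{-n}$ disjoint half-open cubes of diameter $u$, where $C_2=C_2(n)$. Call a cube heavy if its $\pi$-mass is at least $u^n/(4C_2)$. The heavy cubes have total mass at least $3/4$.

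Choose $p_1,\dots,p_{n+2}\in E$ successively in heavy cubes, each at distance more than $t$ from the affine hull of any $n$ or fewer of its predecessors. This is possible because, at each stage, these hulls lie in at most $n+1$ hyperplanes, so the excluded mass is at most $1/2$.

For any $n+1$ of these points, the determinant of the vectors $(1,p_l)$ has absolute value between $t^n$ and $(2n)^n$. Cramer's rule now has two consequences.

(a) There are numbers $a_l$ with $\sum_l a_l=0$, $\sum_l a_lp_l=0$ and $\sigma\le|a_l|\le1$ for all $l$.

(b) Every $h\in\mathbb R^n$ can be written as $\sum_l b_lp_l$ with $\sum_l b_l=0$ and $|b_l|\le\|h\|/\sigma$.

(iii) *The center.* After changing all signs if necessary, the set $I=\{l:a_l>0\}$ has $j$ elements with $1\le j\le m+1$. Let $\bar x=\frac1j\sum_{l\in I}p_l$. For each $i\in I$, (a) gives
$$\bar x-\theta p_i=\sum_l\omega_lp_l,\qquad\omega_l=\tfrac1j\mathbf 1_{l\in I}-\theta\,\mathbf 1_{l=i}-\kappa a_l .$$
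The weights $\omega_l$ sum to $1-\theta$. They are at least $\kappa$ for $l\in I$ and at least $\kappa\sigma$ for $l\notin I$. By (b),
$$\bar x-\theta p_i+h\in(1-\theta)X\qquad\text{whenever }i\in I\text{ and }\|h\|\le2u.\tag{7}$$

Let $Q_i$ be the heavy cube containing $p_i$, and let $q_i$ be a centerpoint of the restriction of $\pi$ to $Q_i$. Then $q_i\in E$ and $\|q_i-p_i\|\le u$. Put $x=\frac1j\sum_{i\in I}q_i$. By (7), we have $x\succeq_\theta p$ for all $p\in Q_i\cap E$ and all $i\in I$.

A closed half-space containing $x$ contains some $q_i$ with $i\in I$. It therefore contains a part of $Q_i$ of $\pi$-mass at least $u^n/(4C_2(n+1))$. Since $u\ge e^{-C\sqrt L}$, the result follows from (6). ∎

Combining these propositions gives the upper bounds.

**Theorem 3.5** *Let $X\subset\mathbb R^n$ be a convex body. Under Assumption (B), a deterministic method finds an $\varepsilon$-solution with*

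*(i) $O(\log(1/\varepsilon))$ queries if $\rho>1-1/n$;*

*(ii) $\exp O(\sqrt{\log(1/\varepsilon)})$ queries if $\rho>m/(m+1)$.*

*Proof.* Each iteration uses at most two queries, and $|P^*|=\alpha^{2n}|X|$.

(i) Fix $\theta\in(\eta,1/n)$. Cover $X$ by finitely many convex bodies $X_1,\dots,X_J\subseteq X$ of diameter at most $R$. Run Algorithm 1 from each $A_0=X_i$ with the centers of Proposition 3.3, abandoning a run once $(1-\beta)^k<\alpha^{2n}/J$.

In these runs Step 3 intersects $A_k$ with a closed half-space containing $x^k$. So $A_k$ remains a convex body and Proposition 3.3 continues to apply. Some $X_i$ satisfies $|X_i\cap P^*|\ge\alpha^{2n}|X|/J$. By Proposition 3.2, the corresponding run returns a point before it is abandoned.

(ii) Fix $\theta\in(\eta,1/(m+1))$, and put $A_0=X$ and $L=\max\{4,2n\log(1/\alpha)\}$. Proposition 3.2 gives $|A_k|\ge e^{-L}|X|$ throughout. Hence Proposition 3.4 supplies centers with $\beta=e^{-C\sqrt L}$, and the algorithm stops within $1+L/\beta$ iterations.

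In both cases Proposition 3.1 completes the proof. ∎

## 4 Lower Bounds

All our examples are quasi-variational inequalities of the form
$$K=K_\rho,\qquad f(x,y)=\langle F(x),y-x\rangle.\tag{8}$$
Since $x\in K_\rho(x)$, Assumption (B2) holds. Assumption (B3) says exactly that $MQE(f,K)$ has a solution. We call $F$ *admissible* if this dual problem is solvable and $\sup_X\|F\|+D\operatorname{Lip}F\le1$. The last inequality implies (B1). After $F$ is extended by $F\circ P_X$, these problems also satisfy Assumptions (A1)–(A4) of [1].

A query at $y$ reveals only $F(y)$, and
$$r(y)=\rho\,\|y-P_X(y-F(y)/\rho)\|.\tag{9}$$
In particular, $r(y)=\|F(y)\|$ when $y-F(y)/\rho\in X$.

We shall start from a field whose approximate solutions are hard to find, and create a dual solution by changing the field on a small random set. Throughout, $s>0$ is a small parameter and $X_s=\{y:B(y,s)\subseteq X\}$.

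**Proposition 4.1** *Let $B_0\subset\operatorname{int}X$ be a closed ball with center $b$. There are a constant $c_0>0$ and families $\mathcal V_s$ of fields $V:X\to\mathbb R^n$ with the following properties.*

*(i) We have $\|V\|\le C$ and $\operatorname{Lip}V\le C/s$, and $V(y)=y-b$ outside $B_0$.*

*(ii) A randomized method that, for every $V\in\mathcal V_s$, finds with probability at least $1/3$ a point with $\|V(y)\|<c_0$ needs at least $cs^{1-n}$ evaluations.*

*Proof.* Take $Q=b+[-a,a]^n$ with $Q+B(0,a)\subseteq B_0$. Identify the grid of Lemma 2.3, for $M=\lceil1/s\rceil$, with the regular grid of $Q$. For $\varphi$ as in that lemma, let $\Phi$ be its multilinear interpolant, and put
$$V(y)=\omega(y)(y-b)-(1-\omega(y))\Phi(P_Qy),\qquad\omega(y)=\min\{1,d(y,Q)/a\}.$$
Property (i) is immediate.

For $y\notin Q$ put $\nu=y-P_Qy$. The boundary condition on $\varphi$ gives $\langle\Phi(P_Qy),\nu\rangle\le0$, while $\langle y-b,\nu\rangle\ge a\|\nu\|$. Thus $\|V\|\ge a\omega$ everywhere.

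No two vertices of a grid cell carry opposite nonzero values. So if $P_Qy$ lies in a cell having no zero of $\varphi$ among its vertices, then $\|\Phi(P_Qy)\|_1=1$, and
$$\|V(y)\|\ge\min_{0\le\omega\le1}\max\{a\omega,\ (1-\omega)n^{-1/2}-D\omega\}=:c_0>0 .$$
Hence a point with $\|V(y)\|<c_0$ yields a zero of $\varphi$ after $2^n$ further evaluations. One evaluation of $V$ costs at most $2^n$ evaluations of $\varphi$. Repeating the method until a zero is found, we deduce (ii) from Lemma 2.3. ∎

**Proposition 4.2** *Suppose that a field $F_V$ is given for each $V\in\mathcal V_s$, with $F_V(y)$ determined by $y$ and $V(y)$. Suppose that every $\varepsilon$-solution $y$ for $F_V$ satisfies $\|V(y)\|<c_0$. Let $U\subseteq X$ be a random set with $\Pr(y\in U)\le p$ for all $y\in X$. If, for every outcome of $U$, each $F_V$ can be made admissible by changing it only on $U$, then*
$$N(X,\rho,\varepsilon)+1\ge c\min\{1/p,\ s^{1-n}\}.\tag{10}$$

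*Proof.* Take a method with $N=N(X,\rho,\varepsilon)$ queries. We may assume $(N+1)p\le1/3$. Run it on $F_V$ for at most $N$ queries, and draw $U$ independently.

With probability at least $2/3$, neither the queries nor the output lie in $U$. In that event the run and the final residual are the same as for the admissible modification of $F_V$. On that modification the method succeeds with probability at least $2/3$. So it succeeds on $F_V$ with probability at least $1/3$, and Proposition 4.1(ii) applies. ∎

The next proposition reduces the construction to a geometric estimate. We shall apply it to normalized gradients of logarithmic barriers.

**Proposition 4.3** *Fix a compact set $W\subseteq X$, a point $b\in\operatorname{int}X$ and a unit vector $e$ such that the ray $\{b-te:t\ge0\}$ misses $W$. Fix a field $G$ of unit vectors on $\operatorname{int}X$ that satisfies $\inf\langle G,e\rangle>-1$ and is $C/s$-Lipschitz on each $X_s$.*

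*Suppose that for each small $s$ there is a random point $x^*\in X$ with $K_\rho(x^*)\subseteq W\cap X_{2s}$ such that the set*
$$Z=\{z\in K_\rho(x^*):\langle G(z),x^*-z\rangle>0\}$$
*satisfies $\Pr(d(y,Z)<s)\le p$ for all $y\in X$. Then (10) holds with $\varepsilon=c_1s$, where $c_1>0$ does not depend on $s$.*

*Proof.* Choose a compact neighbourhood $W'$ of $W$ that misses the ray, and a ball $B_0\subset\operatorname{int}X$ centered at $b$ that misses $W'$. Put
$$\psi(y)=\max\{0,\ 1-d(y,W\cap X_{2s})/s\}.$$
For small $s$, the support of $\psi$ lies in $W'\cap X_s$. For $V\in\mathcal V_s$ define
$$\Psi=\begin{cases}(1-2\psi)V+2\psi e&\text{where }\psi\le1/2,\\ (2-2\psi)e+(2\psi-1)G&\text{where }\psi\ge1/2.\end{cases}$$
This field is bounded by $C$ and is $C/s$-Lipschitz.

Where $\psi(y)>0$ we have $y\in W'$ and $V(y)=y-b$. The segments $[y-b,e]$ with $y\in W'$ stay uniformly away from the origin by compactness, and the segments $[e,G(y)]$ do so by hypothesis. Hence $\|\Psi\|\ge c$ where $\psi>0$.

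Let $F_V=\lambda s\Psi$ with a small constant $\lambda>0$. Then $y-F_V(y)/\rho\in X$ for all $y\in X$. Indeed, on $X_s$ this follows from $\|F_V\|\le\rho s$, and outside $X_s$ we have $F_V(y)=\lambda s(y-b)$. By (9), $r(y)=\lambda s\|\Psi(y)\|$. So, for small $c_1$, every $c_1s$-solution satisfies $\psi(y)=0$ and $\|V(y)\|<c_0$.

Finally, put $\chi(y)=\min\{1,d(y,Z)/s\}$, with $\chi=1$ if $Z$ is empty. The field $\chi F_V$ agrees with $F_V$ outside $U=\{y:d(y,Z)<s\}$. Its norm and its Lipschitz constant are at most $C\lambda$. On $K_\rho(x^*)$ it is a nonnegative multiple of $G$, and it vanishes on $Z$. Thus $x^*$ solves its dual problem, and the field is admissible for small $\lambda$. Proposition 4.2 now applies. ∎

Our first example shows that the range of $\rho$ in Theorem 3.5(i) cannot be enlarged.

**Proposition 4.4** *Let $X=[0,1]^n$, $0<\rho\le1-1/n$ and $j=\lfloor\eta n\rfloor$. Then $N(X,\rho,\varepsilon)=\Omega((\log(1/\varepsilon))^{j+1})$.*

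*Proof.* Note that $1\le j\le n-1$. Take
$$W=[0,1-\eta/2]^n,\qquad b=(1-\eta/4)(1,\dots,1),\qquad e=(e_1-e_2)/\sqrt2 .$$
The ray misses $W$ because of its second coordinate. Let $G=g/\|g\|$ with $g(y)=(1/y_1,\dots,1/y_n)$. Then $\langle G,e\rangle\ge-1/\sqrt2$. On $X_s$ the derivative of $g$ has norm at most $\|g\|/s$, so $G$ is $1/s$-Lipschitz there.

Choose the numbers $\log x_i^*$ independently and uniformly in $[\log\sqrt s,\log\frac12]$. This interval has length $\Lambda=\log(1/(2\sqrt s))$. For small $s$,
$$K_\rho(x^*)\subseteq[\eta\sqrt s,\,1-\eta/2]^n\subseteq W\cap X_{2s}.$$

A point $z\in Z$ satisfies $z_i\ge\eta\sqrt s$, $x_i^*/z_i\le1/\eta\le n/j$ and $\sum_ix_i^*/z_i>n$. Fix $y$. If $d(y,Z)<s$, the ratios $t_i=x_i^*/y_i$ therefore satisfy
$$\sqrt s\le t_i\le n/j+C\sqrt s,\qquad\sum_it_i\ge n-C\sqrt s .$$
At the cost of a factor $n!$ in the probability, assume $t_1\ge\dots\ge t_n$. Then $t_j+\dots+t_n\ge n/j-C\sqrt s$. It follows that, for $i\le j$,
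$$t_i\ge\frac1{2n},\qquad|t_i-n/j|\le nt_{j+1}+C\sqrt s\le Ct_{j+1}.$$

Let $l\ge0$ be the integer with $n2^{-l}<t_{j+1}\le n2^{1-l}$. For each value of $l$, the variables $\log t_1,\dots,\log t_j$ must lie in a fixed interval of length $C2^{-l}$, and $\log t_{j+1}$ in a fixed interval of length $\log2$. The variables $\log t_i$ are independent with densities at most $1/\Lambda$. Hence
$$\Pr(d(y,Z)<s)\le C\sum_{l\ge0}2^{-jl}\Lambda^{-j-1}\le C\Lambda^{-j-1}.$$
Proposition 4.3 gives the result. ∎

The second example does the same for Theorem 3.5(ii).

**Proposition 4.5** *Let $\xi(t)=(t,t^2,\dots,t^n)$ and $X=\operatorname{conv}\xi([0,1])$. If $0<\rho\le m/(m+1)$, then $N(X,\rho,\varepsilon)=\Omega(\varepsilon^{-1/(2m)})$.*

*Proof.* (i) *The field.* Consider the Hankel matrix $H(y)=(y_{i+j})_{0\le i,j\le m}$, where $y_0=1$. It is affine in $y$, and $H(\xi(t))=v(t)v(t)^T$ with $v(t)=(1,t,\dots,t^m)^T$. So on $X$ it is positive semidefinite, with norm at most $m+1$. Below, inequalities between matrices refer to the semidefinite order.

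For $u\ne0$, the affine function $u^TH(\cdot)u$ is nonnegative on $X$ and not identically zero. Hence $H$ is positive definite on $\operatorname{int}X$. Let $\mu(y)\le1$ be the least eigenvalue of $H(y)$. If $y\in X_s$, then $y+\frac sD(y-o)\in X$, so $H(y)\ge\frac s{s+D}H(o)$. Thus
$$\mu(y)\ge cs\qquad\text{on }X_s.\tag{11}$$

Let $g=\nabla\log\det H$. Then
$$\langle g(y),x-y\rangle=\operatorname{tr}\big(H(y)^{-1}H(x)\big)-(m+1),\tag{12}$$
and $g_{2m}(y)=(H(y)^{-1})_{mm}\ge1/(m+1)$. Taking $x=o$ in (12) gives $D\|g(y)\|+m+1\ge c/\mu(y)$. These two lower bounds on $\|g(y)\|$ give the first inequality in
$$c/\mu(y)\le\|g(y)\|\le C/\mu(y).\tag{13}$$
The second holds because the components of $g$ are sums of entries of $H^{-1}$. For the same reason, the derivative of $g$ has norm at most $C/\mu(y)^2$. By (11) and (13), $G=g/\|g\|$ is $C/s$-Lipschitz on $X_s$. With $e=e_{2m}$ we also have $\langle G,e\rangle>0$.

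(ii) *The random point.* Take $t$ uniformly in $[1/2,1]$ and put
$$x^*=(1-h)\xi(t)+ho,\qquad h=2s/(\eta R),$$
with $s$ so small that $h\le1/2$. Then $K_\rho(x^*)\subseteq W\cap X_{2s}$, where $W=\{y\in X:y_{2m}\ge\eta4^{-m}/2\}$. Since $0\in X$, there is an interior point $b$ with $b_{2m}<\eta4^{-m}/2$. The ray from $b$ in direction $-e$ misses $W$.

(iii) *The probability.* Write $\tau(y)=v(t)^TH(y)^{-1}v(t)$. By (12),
$$\tau(y)-(m+1)=\langle g(y),\xi(t)-y\rangle.\tag{14}$$

Let $z\in Z$. From $z\in K_\rho(x^*)$ we get $H(z)\ge\eta(1-h)v(t)v(t)^T$. Evaluating both quadratic forms at $H(z)^{-1}v(t)$ gives
$$(1-h)\tau(z)\le1/\eta\le m+1.$$
This is where the bound on $\rho$ is used. On the other hand, $\langle g(z),x^*-z\rangle>0$ and $\|x^*-\xi(t)\|\le hD$, so (14) gives $\tau(z)-(m+1)\ge-hD\|g(z)\|$. Consequently
$$\tau(z)\le2(m+1),\qquad|\tau(z)-(m+1)|\le Cs/\mu(z).\tag{15}$$

Now suppose $\|y-z\|<s$. Then $y\in X_s$ and $\|H(y)-H(z)\|\le Cs$. By (11), $\mu(y)$ and $\mu(z)$ are within a constant factor of each other. So each of the matrices $H(y)$, $H(z)$ is at most $1+Cs/\mu(y)$ times the other. The same then holds for their inverses, and hence for $\tau(y)$ and $\tau(z)$. With (15) this yields $|\tau(y)-(m+1)|\le Cs/\mu(y)$. By (13) and (14),
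$$|\langle G(y),\xi(t)-y\rangle|\le Cs.\tag{16}$$

For fixed $y$, the expression inside the absolute value is a polynomial in $t$ of degree at most $2m$. Its nonconstant coefficients form a unit vector. By equivalence of norms, its maximum modulus on $[1/2,1]$ is at least $c$. Lemma 2.2 shows that (16) has probability at most $Cs^{1/(2m)}$, and Proposition 4.3 completes the proof. ∎

The last example has the full difficulty of Brouwer's problem.

**Proposition 4.6** *Let $X=B(0,1)$ and $0<\rho<1/2$. Then $N(X,\rho,\varepsilon)=\Omega(\varepsilon^{-(n-1)})$.*

*Proof.* Put $a=(1-2\rho)/4$, $b=e_2/2$ and $B_0=B(b,a/2)$. Let $\psi:X\to[0,1]$ be a Lipschitz function equal to $0$ for $y_1\le a$ and to $1$ for $y_1\ge2a$. Choose $x^*$ uniformly on the spherical cap $\{\|x\|=1,\ \eta x_1\ge1/2\}$. This cap has positive area because $\eta>1/2$. On $K_\rho(x^*)=B(\eta x^*,\rho)$ we have $y_1\ge2a$.

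With $\kappa=a/\rho$ and $\chi(y)=\min\{1,\|y-x^*\|/s\}$, define
$$F_V(y)=\lambda\big(\kappa sV(y)-\psi(y)y\big),\qquad\widetilde F_V(y)=\lambda\big(\kappa s\chi(y)V(y)-\psi(y)y\big).$$
For a small constant $\lambda$, both fields satisfy the norm and Lipschitz bound required for admissibility. They agree outside $U=X\cap B(x^*,s)$, and $\Pr(y\in U)\le Cs^{n-1}$ for all $y$.

Let $y=x^*+d\in K_\rho(x^*)$. Then $\|d+\rho x^*\|\le\rho$, so $\langle x^*,d\rangle\le-\|d\|^2/(2\rho)$. Since $\|V(y)\|=\|y-b\|\le2$ and $s\chi(y)\le\|d\|$,
$$\langle\widetilde F_V(y),x^*-y\rangle\le\lambda\Big(2\kappa+1-\frac1{2\rho}\Big)\|d\|^2=0.$$
Hence $\widetilde F_V$ is admissible.

It remains to bound the residual for $F_V$. Where $\psi(y)=0$, we have $y-F_V(y)/\rho\in X$ for small $s$, so $r(y)=\lambda\kappa s\|V(y)\|$. Where $\psi(y)>0$, we have $y_1>a$ and $V(y)=y-b$. Let $\Pi$ be the orthogonal projection onto $y^\perp$, so that $\|\Pi b\|\ge a/2$. Since $P_Xw=w/\max\{1,\|w\|\}$, formula (9) gives
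$$r(y)\ge\frac{\|\Pi F_V(y)\|}{1+1/\rho}=\frac{\lambda\kappa s\|\Pi b\|}{1+1/\rho}\ge cs.$$
Thus Proposition 4.2 applies with $\varepsilon=c_1s$ and $p=Cs^{n-1}$. ∎

**Remark 2** *The order in Proposition 4.6 is optimal for problems of the form (8) with a known bound on $\operatorname{Lip}F$. Indeed, $x\mapsto y(P_Xx)$ is then a Lipschitz self-map of a cube containing $X$. By [8], a point that it moves by at most $\varepsilon$ can be found with $O(\varepsilon^{-(n-1)})$ evaluations, and the projection of that point onto $X$ is an $\varepsilon$-solution. This argument uses no Minty condition. So on the ball, for $\rho<1/2$, solvability of the dual problem does not improve the worst-case order for these problems at all.*

Theorem 3.5 and Propositions 4.4 and 4.5 together give the main result.

**Theorem 4.7** *Let $n\ge2$ and $0<\rho\le1$ be fixed, and consider the problems satisfying Assumption (B). As $\varepsilon\to0$:*

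*(i) $N(X,\rho,\varepsilon)=O(\log(1/\varepsilon))$ for every convex body $X\subset\mathbb R^n$ if and only if*
$$\rho>1-\frac1n;$$

*(ii) $N(X,\rho,\varepsilon)\le\varepsilon^{-o(1)}$ for every convex body $X\subset\mathbb R^n$ if and only if*
$$\rho>1-\frac1{\lfloor n/2\rfloor+1}.$$

*The upper bounds are attained by deterministic methods. The lower bounds hold for randomized methods, already on Lipschitz problems of the form (8) for which $MQE(f,K)$ has a solution.*

## 5 Conclusions

For Lipschitz problems in fixed dimension, the Minty inequality in Assumption (A5) of [1] can be restricted to a homothetic copy of $X$, but only down to explicit ratios. A logarithmic number of queries suffices on every convex body exactly when the ratio exceeds $1-1/n$. A subpolynomial number suffices exactly when it exceeds $1-1/(\lfloor n/2\rfloor+1)$. In particular, solvability of the dual quasi-equilibrium problem alone guarantees neither. In the plane the two thresholds coincide, and the worst-case cost passes directly from logarithmic to at least a power of $1/\varepsilon$ at $\rho=1/2$.

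We have not determined every rate. Between the two thresholds our bounds are $\Omega(\log^2(1/\varepsilon))$ and $\exp O(\sqrt{\log(1/\varepsilon)})$, and the exponent $1/(2m)$ in Proposition 4.5 is not claimed to be optimal. The upper bounds count queries only; computing the centers of Sect. 3 efficiently is a separate question.

## References

[1] Van NTT, Strodiot JJ, Nguyen VH, Vuong PT. An extragradient-type method for solving nonmonotone quasi-equilibrium problems. Research Report 2017-12, ORCOS, TU Wien; 2017.

[2] Ye M, He Y. A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. 2015;60:141–150.

[3] Strodiot JJ, Vuong PT, Van NTT. A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. J. Global Optim. 2016;64:159–178.

[4] Dinh BV, Kim DS. Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. J. Comput. Appl. Math. 2016;302:106–117.

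[5] Anagnostides I, Farina G, Sandholm T, Zhang BH. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[6] Soleymani A, Farina G, Jaillet P. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.

[7] Hirsch MD, Papadimitriou CH, Vavasis SA. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 1989;5:379–416.

[8] Chen X, Deng X. Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM 2008;55(3):13.

[9] Chen X, Teng SH. Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; conference version in Proc. FOCS 2007.

[10] Kapron BM, Samieefar K. The computational complexity of variational inequalities and applications in game theory. arXiv:2411.04392.

[11] Weibull JW. Evolutionary Game Theory. Cambridge (MA): MIT Press; 1995.

[12] Aussel D, Hadjisavvas N. On quasimonotone variational inequalities. J. Optim. Theory Appl. 2004;121:445–450.

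[13] Basu A, Oertel T. Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. 2017;27:866–889.

[14] Haslebacher S, Lill J, Schnider P, Weber S. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089.

[15] Wolff T. An improved bound for Kakeya type maximal functions. Rev. Mat. Iberoam. 1995;11:651–674.

[16] Karlin S, Studden WJ. Tchebycheff Systems: With Applications in Analysis and Statistics. New York: Interscience; 1966.

[17] Rado R. A theorem on general measure. J. London Math. Soc. 1946;21:291–300.

[18] Borwein P, Erdélyi T. Polynomials and Polynomial Inequalities. New York: Springer; 1995.
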